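# Near-Optimal Best-of-Both-Worlds Regret for Combinatorial Semi-Bandits with Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits in which each action contains at most $m$ of $K$ base arms, the arm losses are linear in $d$ shared features, and an adversary chooses the coefficient vector. We show that the number of arms in the classical rate $\sqrt{mKT}$ can be replaced by $K_d$, the largest number of arms used by a face of the action polytope of dimension at most $d$. One oracle-efficient algorithm has adversarial regret $\mathcal O(\sqrt{mK_dT\ln(eK/m)})+\widetilde{\mathcal O}(md)$ and polylogarithmic stochastic regret. Matroids, matroid intersections and matchings satisfy $K_d\le d+3m$. For subsets and rankings we obtain the minimax rate $\widetilde\Theta(\sqrt{m(m+d)T})$, which is the full-information rate once $m\ge d$. With $S$ random contexts the rate becomes $\widetilde\Theta(\sqrt{m(d+m\min\{S,d\})T})$. We also prove that a large $K_d$ forces large regret on every action set. The main tool rounds any point of a nonnegative polytope, without bias, to a face of dimension $\mathcal O(d)$ while increasing a given covariance matrix by at most a constant factor.

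## 1 Introduction

A recommender that fills $m$ positions from a catalogue and records the response to each displayed item faces a *combinatorial semi-bandit* problem. With $K$ base arms and $T$ rounds, the worst-case regret is of order $\sqrt{mKT}$ (Audibert et al., 2014). Best-of-both-worlds (BOBW) algorithms attain this rate together with logarithmic regret on stochastic instances (Zimmert et al., 2019).

Li et al. (2026) extended BOBW guarantees to linear contextual losses. Motivated by very large pools of machine-generated advertisements, they made each round inexpensive. Their regret still grows like $\sqrt K$, because every arm has its own parameter. Learning from a very large pool requires a parameter that the arms share. As Li et al. observe, the known algorithms for that model have no optimal guarantee against an adversary. This paper provides one.

**Challenges.** Sharing a $d$-dimensional parameter creates two difficulties.

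- **The observations of a round can move together.** With independent noise, $m$ observations are $m$ samples. An adversary can make them identical. If the action set consists of $d$ disjoint actions, the problem contains a $d$-armed bandit and the regret is $\Omega(m\sqrt{dT})$. Any improvement must come from the geometry of the action set.
- **The mean action does not determine the regret.** Follow-the-Regularized-Leader (FTRL) computes a mean action and then samples from any distribution with that mean. This freedom is harmless without shared features. Suppose, however, that we choose $m$ arms from $d$ clusters of $m$ identical arms. Sampling whole clusters leads back to the $d$-armed bandit, whereas mixing clusters reveals much more. For a single matroid, negatively correlated rounding avoids this problem (Chekuri et al., 2010). For matchings such rounding need not exist, as the two perfect matchings of a long even cycle show.

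**Contributions.** Throughout, $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide logarithmic factors, including powers of $\ln K$.

- **Regret governed by low-dimensional faces.** For every action set, our algorithm pays for $K_d$ arms instead of $K$, in both regimes and without knowing $K_d$ (Theorem 2.2). The theorem also covers random contexts.
- **Unbiased spectral rounding.** A random walk of at most $K$ steps takes the mean action to a face of dimension $\mathcal O(d)$. It preserves the mean exactly and at most triples the feature covariance (Theorem 3.1).
- **Lower bounds.** For subsets and rankings the leading term is optimal in $m$, $d$, $S$ and $T$, up to a factor $\mathcal O(\sqrt{\ln(eK/m)})$ (Theorem 4.1). A further lower bound in terms of $K_d$ holds for every action set (Theorem 4.2).

In particular, take a single context and $m\ge d\ge\ln(K/m)$. At long horizons, observing only the $m$ displayed items is then as good as observing all $K$ arms, up to a universal constant.

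### 1.1 Related Work

Three lines of research are relevant.

**(i) Contextual Combinatorial Bandits.** Shared linear features were studied by Qin et al. (2014) and Wen et al. (2015). Takemura et al. (2021) obtain $\widetilde{\mathcal O}(d\sqrt{mT}+md)$ for a fixed parameter and arbitrarily changing features. Such a bound treats the observations of a round as separate samples. It cannot extend to adversarial losses, where even full information costs $m\sqrt T$. Adversarial losses with one parameter per arm were treated by Zierahn et al. (2023) and Li et al. (2026), following Neu and Olkhovskaya (2020). Qin and Zhang (2026) allow general function classes with stochastic losses. These last bounds are all polynomial in $K$.

**(ii) Adversarial Linear Bandits and Best-of-Both-Worlds.** One can discard the individual losses and run a linear bandit algorithm on their sum. This gives $\widetilde{\mathcal O}(m\sqrt{d\min\{m,d\}T})$ (Bubeck et al., 2012); van Erven et al. (2025) handle random action sets under this feedback. For rankings with $m=d$ and $K\ge d^3$, the best earlier adversarial bound known to us is therefore $\widetilde{\mathcal O}(d^2\sqrt T)$. Ours is $\widetilde{\mathcal O}(d\sqrt T)$.

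Several parts of our algorithm are borrowed. The entropy-dependent learning rate is adapted from Ito et al. (2022), and the self-bounding argument follows Zimmert and Seldin (2021). Log-determinant regularizers appear in Liu et al. (2023), and Bubeck et al. (2018) stabilize entropy by adding a small barrier.

**(iii) Spectral Sparsification.** Batson et al. (2012) sparsify a sum of rank-one matrices to $\mathcal O(d)$ terms, and we use their moving barrier. Cohen et al. (2016) replace the rank by the stable rank. Lau et al. (2024) accommodate $\mathcal O(d)$ linear constraints through a discrepancy walk. The closest result is Friedland (2026, Theorem 3.1), which allows arbitrary linear equations and controls the dimension of the feasible variations on the final support. We therefore do not claim the existence of one good point on a low-dimensional face as new. Our estimator needs a *distribution* over such points with a prescribed mean, which can be sampled through an optimization oracle. Bansal (2019) developed mean-preserving iterated rounding for other purposes.

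*Table 1. Leading regret terms for subsets, rankings and matchings with one context, without logarithms. Here $\Delta_{\min}$ is the smallest gap of a suboptimal action.*

| | This paper | Li et al. | Zimmert et al. | Bubeck et al. (2012) | Takemura et al. |
|---|---|---|---|---|---|
| Shared features | Yes | No | No | Yes | Yes |
| Feedback used | Semi-bandit | Semi-bandit | Semi-bandit | Aggregate | Semi-bandit |
| Adversarial | $\sqrt{m(m+d)T}$ | $m\sqrt{KT}$ | $\sqrt{mKT}$ | $m\sqrt{d\min\{m,d\}T}$ | N/A |
| Stochastic | $m(m+d)/\Delta_{\min}$ | $m^{3/2}K/\Delta_{\min}$ | $mK/\Delta_{\min}$ | N/A | $d\sqrt{mT}$ |

## 2 Best-of-Both-Worlds Algorithm for Semi-Bandits with Shared Features

Let $\mathcal A\subseteq\{0,1\}^K$ contain at least two actions. Put $m=\max_{a\in\mathcal A}\|a\|_1$ and $P=\operatorname{conv}(\mathcal A)$. In context $x\in\mathcal X$, arm $k$ has a known feature vector $\phi(x,k)\in\mathbb R^d$.

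**Interaction Protocol.** In round $t$ the environment chooses $\theta_t\in\mathbb R^d$, possibly depending on the past. Let $\mathcal F_{t-1}$ contain the past and $\theta_t$. A context $X_t$ is drawn independently of $\mathcal F_{t-1}$, followed by a hidden loss vector $\ell_t\in[-1,1]^K$ with
$$\mathbb E[\ell_{t,k}\mid\mathcal F_{t-1},X_t]=\langle\phi(X_t,k),\theta_t\rangle .$$
The noise may be absent or arbitrarily correlated across arms. The learner sees $X_t$ and selects $A_t\in\mathcal A$ using fresh randomness. It pays $\langle A_t,\ell_t\rangle$ and observes the losses of the selected arms. Its regret is
$$\mathcal R_T=\max_{u:\mathcal X\to\mathcal A}\ \mathbb E\sum_{t=1}^T\langle A_t-u(X_t),\ell_t\rangle .$$

**Assumption 1.** There are at most $S$ contexts, with known probabilities $w_x\ge w_{\min}>0$. Every arm belongs to some action, every context has a nonzero feature vector, and the features span $\mathbb R^d$.

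If the features span a smaller space, we work in that space and all bounds remain valid. The choice $\phi(x,k)=e_k\otimes x$ gives the model of Li et al. (2026) with a finite context set.

The *adversarial regime* imposes nothing further. In the *corrupted stochastic regime* there is a vector $\theta$ such that $|\langle\phi(x,k),\theta\rangle|\le1$ for all $x,k$ and
$$\sum_{t=1}^T\max_{x,a}\Big|\sum_ka_k\langle\phi(x,k),\theta_t-\theta\rangle\Big|\le C .$$
In this regime we assume that each context has a unique optimal action $u^\star(x)$ under $\theta$. The gap per arm is
$$\Delta=\min_x\min_{a\ne u^\star(x)}\frac{\sum_k(a_k-u_k^\star(x))\langle\phi(x,k),\theta\rangle}{\|a-u^\star(x)\|_1}\in\Big[\frac{\Delta_{\min}}{2m},1\Big].$$

For a face $F$ of $P$, let $\operatorname{supp}F$ be the set of arms used by at least one action in $F$. Define
$$K_j=\max\{|\operatorname{supp}F|:\dim F\le j\},\qquad s=\min\{S,d\},\qquad N=sK_{\lfloor d/s\rfloor}.$$
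We call $N$ the *effective number of arms*. With a single context, $N=K_d$.

**Lemma 2.1 (Arms in low-dimensional faces).**

(i) The ratio $K_j/(j+1)$ is nonincreasing in $j$. In particular, $K_j\le(j+1)m$ and $m\le N\le2md$.

(ii) The following bounds hold.

| Actions | Bound on $K_j$ |
|---|---|
| Independent sets or bases of a matroid | $j+m$ |
| Common independent sets or common bases of two matroids | $j+2m$ |
| Matchings or perfect matchings of any graph | $j+3m$ |
| Source–sink paths in an acyclic digraph with $n$ nodes | $j+n$ |

Our algorithm runs FTRL over mean-action policies $p:\mathcal X\to P$. Write
$$\mu(p)=\sum_{x,k}w_xp_k(x)\phi(x,k),\qquad \Sigma(p)=\sum_{x,k}w_xp_k(x)\phi(x,k)\phi(x,k)^\top,$$
$$H(p)=-\sum_{x,k}w_xp_k(x)\ln p_k(x).$$
Then $0\le H(p)\le\bar H:=m\ln(eK/m)$. The regularizer is
$$\psi_t(p)=-\beta_tH(p)-6m\ln\det\Sigma(p).$$

**Algorithm 1: FTRL with rounding to a face**

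Initialize $\beta_0=248d/w_{\min}$ and $V_1=m$. For $t=1,\dots,T$:

1. Set $M_t=V_t\bar H+\sum_{i<t}V_iH(p_i)$ and $\beta_t=\beta_{t-1}+V_t/\sqrt{M_t}$.
2. Compute $p_t=\arg\min_p\{\langle\mu(p),\sum_{i<t}\hat\theta_i\rangle+\psi_t(p)\}$ and $\Sigma_t=\Sigma(p_t)$.
3. Observe $X_t$ and put $v_k=\Sigma_t^{-1/2}\phi(X_t,k)$. Let $b_t$ and $\tau_t$ be the operator norm and the trace of $\sum_kp_{t,k}(X_t)v_kv_k^\top$.
4. Apply Algorithm 2 to $p_t(X_t)$ and $v_1,\dots,v_K$, obtaining $Y_t\in P$. Put $J_t=\operatorname{supp}Y_t$, $g_t=b_t|J_t|$ and $\gamma_t=g_t/(m\beta_t)$.
5. Find $\bar Y_t\in\arg\max_{y\in P}\sum_{k\in J_t}\ln y_k$. Play a random action $A_t$ with mean $Z_t=(1-\gamma_t)Y_t+\gamma_t\bar Y_t$.
6. Set $\hat\theta_t=\Sigma_t^{-1}\sum_{k\in J_t}(Y_{t,k}/Z_{t,k})A_{t,k}\ell_{t,k}\,\phi(X_t,k)$.
7. Put $h_t=b_t/s+\tau_t/d$. If $g_t>V_th_t$, set $V_{t+1}=2g_t/h_t$. Otherwise set $V_{t+1}=V_t$.

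Step 4 replaces the whole pool by a short list $J_t$ that represents it in feature space. After that step, any distribution with mean $Z_t$ is suitable. Step 7 estimates $N$, so the algorithm needs none of $N$, $\Delta$ and $C$.

**Theorem 2.2 (Best-of-both-worlds guarantee).** Let $T\ge2$ and put
$$\rho=md\Big(\ln T+\frac{\ln(eK/m)}{w_{\min}}\Big),\qquad \Lambda=N\ln^2(dT)\ln(KT).$$
Algorithm 1 satisfies the following bounds with universal constants.

(i) In the adversarial regime, $\mathcal R_T=\mathcal O\big(\sqrt{mNT\ln(eK/m)}+\rho\big)$.

(ii) In the corrupted stochastic regime, $\mathcal R_T=\mathcal O\big(\Lambda/\Delta+\sqrt{\Lambda C/\Delta}+\rho\big)$.

For matroids, matroid intersections and matchings, Lemma 2.1 gives $N\le d+3sm$.

### 2.1 Regret Analysis

The central estimate is that $\hat\theta_t$ has second moment $\mathcal O(N)$, regardless of how the losses are correlated. We write $\|z\|_\Sigma^2=z^\top\Sigma z$.

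**Lemma 2.3 (Variance control).** In every round:

(i) $\gamma_t\le1/2$, $g_t\le124Nh_t$ and $\mathbb E[h_t\mid\mathcal F_{t-1}]\le2$;

(ii) $\mathbb E[\hat\theta_t\mid\mathcal F_{t-1}]=\theta_t$;

(iii) $\mathbb E[\|\hat\theta_t\|_{\Sigma_t}^2\mid\mathcal F_{t-1}]\le6\,\mathbb E[g_t\mid\mathcal F_{t-1}]$, and $\|\hat\theta_t\|_{\Sigma_t}^2\le6m\beta_t$ always.

The estimated loss of an individual arm can be very negative, which invalidates the usual analysis of entropy regularization. The log-determinant term absorbs this effect at a cost logarithmic in $T$. Let $D_t$ be the Bregman divergence of $\psi_t$.

**Lemma 2.4 (Stability).** Every policy $q$ with $\Sigma(q)\succ0$ satisfies
$$\langle\mu(p_t)-\mu(q),\hat\theta_t\rangle-D_t(q,p_t)\le2\|\hat\theta_t\|_{\Sigma_t}^2/\beta_t .$$

Combining these lemmas bounds the regret in terms of the learning rates.

**Lemma 2.5 (Regret decomposition).** Both $\mathcal R_T$ and $\max_u\mathbb E\sum_t\langle\mu(p_t)-\mu(u),\theta_t\rangle$ are at most
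$$\mathbb E\Big[2\sqrt{M_T}+28\sum_{t=1}^TV_t/\beta_t\Big]+\mathcal O(\rho).$$

Theorem 2.2 follows by bounding the cumulative entropy in each regime. Appendix A.1 contains the proofs.

## 3 Efficient Rounding to a Low-Dimensional Face

In this section $P\subset\mathbb R_+^K$ is any polytope. Given $v_1,\dots,v_K\in\mathbb R^d$, write $B(y)=\sum_ky_kv_kv_k^\top$. Preserving $B(y)$ exactly imposes $d(d+1)/2$ linear equations, so the usual extreme-point argument reaches faces of that dimension. Allowing a constant factor reduces the dimension to $\mathcal O(d)$.

Our walk repeatedly jumps to an endpoint of a chord of the current face. The next lemma finds a chord along which $B$ changes little. A direction with both a large positive and a large negative relative coordinate must leave the orthant quickly on both sides.

**Lemma 3.0 (Short chords).** Let $(q_k)_{k\in J}$ be vectors in a Euclidean space, and let $\mathcal L\subseteq\mathbb R^J$ be a subspace of dimension at least two. One can compute a nonzero $\zeta\in\mathcal L$ such that either $\sum_k\zeta_kq_k=0$, or
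$$\max_k\zeta_k\ge1,\qquad\min_k\zeta_k\le-1,\qquad\Big\|\sum_k\zeta_kq_k\Big\|\le\frac{\sqrt5\sum_k\|q_k\|}{\dim\mathcal L-1}.$$

**Algorithm 2: Unbiased spectral rounding**

The input is $p\in P$ and $v_1,\dots,v_K$ with $B(p)\ne0$. Rescale the vectors so that $\|B(p)\|=1$. Set $r=\operatorname{tr}B(p)$, $y=p$ and $U=2$.

While the smallest face $F$ containing $y$ has dimension $n>123r$:

1. Increase $U$ by $120r/(n-2)^2$. Put $R=(UI-B(y))^{-1}$ and $\sigma=\operatorname{tr}(R^2B(y))$.
2. For $k\in\operatorname{supp}y$, form the following pair of matrices, with the Frobenius norm (take $q_k=0$ if $\sigma=0$):
$$q_k=y_k\big(R^{1/2}v_kv_k^\top R^{1/2},\ \sqrt{r/\sigma}\,Rv_kv_k^\top R^{1/2}\big).$$
3. Let $\mathcal L$ consist of those $\zeta\in\mathbb R^{\operatorname{supp}y}$ for which $z=(y_k\zeta_k)_k$ is parallel to $F$ and $\operatorname{tr}(R^2B(z))=0$. Choose $\zeta$, and hence $z$, by Lemma 3.0.
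4. Replace $y$ by a random endpoint of the segment $F\cap(y+\mathbb Rz)$, with probabilities that preserve the mean.

Return $Y=y$.

**Theorem 3.1 (Rounding guarantee).** Algorithm 2 stops after at most $K$ iterations, and $\mathbb EY=p$. Every possible output satisfies $\|B(Y)\|\le3\|B(p)\|$ and lies on a face of dimension at most
$$123\,\frac{\operatorname{tr}B(p)}{\|B(p)\|}\le123d .$$

Applied to whitened vectors, the theorem gives $B(Y)\preceq3B(p)$. The dimension is optimal up to a constant: at the center of the standard simplex with $v_k=e_k$, any such output needs $d/3$ nonzero coordinates.

A linear optimization oracle for $P$ suffices to find affine hulls of minimal faces, endpoints of chords, and decompositions into vertices in polynomial time. It also suffices for the convex programs in Algorithm 1 (Grötschel et al., 1988). Each round thus takes time polynomial in $K$, $S$ and $d$. As is customary, the regret analysis treats these computations as exact.

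## 4 Lower Bounds

We first consider the two action sets most common in recommendation. *Subsets* choose $m$ of $n$ items, so $K=n$. *Rankings* assign distinct items to $m$ positions, so $K=mn$. Rankings are the common bases of two matroids of rank $m$.

**Theorem 4.1 (Subsets and rankings).** Let $n\ge\max\{8m,d\}$ and $T\ge d\ge8$. For either action set and every learner, the following hold.

(i) Some instance with constant $\theta_t$, at most $S$ equiprobable contexts and at most $d$ features forces $\mathcal R_T=\Omega(\sqrt{m(d+sm)T})$.

(ii) Even under full information, some oblivious instance with one context and at most $d$ features forces $\mathcal R_T=\Omega(m\sqrt{T\min\{d,\ln(K/m)\}})$.

At long horizons the minimax regret is therefore $\widetilde\Theta(\sqrt{m(d+sm)T})$. It rises from $\sqrt{m(m+d)T}$ with one context to $m\sqrt{dT}$ with $d$ or more contexts. If $S=1$ and $m\ge d\ge\ln(K/m)$, it is $\Theta(m\sqrt{T\ln(K/m)})$ under both semi-bandit feedback and full information.

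The next result applies to each action set separately. Let $\operatorname{diam}\mathcal A$ be the largest Hamming distance between two actions.

**Theorem 4.2 (Every action set).** There is a universal $c>0$ with the following property. For every $\mathcal A$, every $d\ge5$ and all sufficiently large $T$, there are features of dimension at most $d$, with one context, on which every learner suffers
$$\mathcal R_T\ge c\Big(\operatorname{diam}\mathcal A+\frac{K_d-m}{\sqrt d}\Big)\sqrt T$$
against some adaptive adversary.

Suppose that $\operatorname{diam}\mathcal A\ge m$, as holds for every downward-closed family. Let $\mathcal R_T^\star$ be the minimax regret with one context and the worst $d$-dimensional features. For large $T$, Theorems 2.2 and 4.2 give
$$c\,\frac{K_d}{md}\ \le\ \frac{\mathcal R_T^\star}{m\sqrt{dT}}\ \le\ c'\sqrt{\frac{K_d}{md}\ln\frac{eK}m}.$$
Hence, when $K$ is polynomial in $m$ and $d$, the rate $m\sqrt{dT}$ can be improved by a polynomial factor exactly when $K_d$ is polynomially smaller than $md$.

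## 5 Concluding Remarks and Limitations

With $d$ shared features, a semi-bandit learner pays only for the arms that fit in a $d$-dimensional face of its action polytope. The gain comes from the way the mean action is rounded.

The results have three main limitations. First, the context set is finite with a known distribution, and $1/w_{\min}$ enters the lower-order term. Second, the bounds match for subsets and rankings, but for a general action set they determine $\mathcal R_T^\star/(m\sqrt{dT})$ only up to a square. That general lower bound also uses an adaptive adversary. Third, the stochastic bound grows like $\ln^3T$, as in Li et al. (2026), and our rounds are polynomial-time but far slower than theirs.

## A Appendix

### A.1 Proofs and Auxiliary Results for Section 2

**Proof of Lemma 2.1.** (i) We prove the claim more generally for
$$K_j(J)=\max_{\dim F\le j}|J\cap\operatorname{supp}F|,\qquad J\subseteq[K].$$
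Let $F$ attain this maximum, with $j\ge1$. If $\dim F<j$, then $K_{j-1}(J)=K_j(J)$. Otherwise $F$ has at least $j+1$ facets. For $k\in\operatorname{supp}F$, the set $F\cap\{y_k=0\}$ is a proper face of $F$, possibly empty, so it contains at most one facet. Distinct facets therefore miss disjoint sets of arms of $F$. One of them misses at most a $1/(j+1)$ fraction of $J\cap\operatorname{supp}F$, which gives $K_{j-1}(J)\ge\frac j{j+1}K_j(J)$. The other claims follow from $K_0=m$ and $s\le d$.

(ii) Take $y$ in the relative interior of $F$, and let $J=\operatorname{supp}y=\operatorname{supp}F$. Then $|J|-\dim F$ is the rank of the constraints tight at $y$, restricted to the coordinates in $J$. We bound this rank using the standard polyhedral descriptions (Schrijver, 2003).

For a matroid, the tight rank constraints are spanned by a chain of sets. After intersection with $J$, distinct nonempty members of the chain have distinct positive integer $y$-weights, all at most $m$. One matroid thus contributes at most $m$, and two contribute at most $2m$. For paths, there are at most $n$ flow equations.

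For matchings, at most $2m$ degree constraints are tight. By the Cunningham–Marsh theorem, every rational objective has an optimal dual solution whose odd sets form a laminar family. There are finitely many such families. Hence one laminar family of tight odd sets, together with tight degree and nonnegativity constraints, spans the normal cone of $F$.

By induction, a member $W$ of a laminar family of odd sets of size at least three contains at most $(|W|-1)/2$ members, counting itself. For a tight set this number equals the $y$-weight of the edges inside $W$. The maximal members are disjoint, so the family has at most $m$ members. The rank is at most $3m$. ∎

Every coordinate of $p_t$ is positive, because every arm occurs in some action and the entropy has infinite slope at zero. In particular, $b_t>0$ and $\psi_t$ is differentiable at $p_t$.

**Proof of Lemma 2.3.** (i) Let $B_x$ be the matrix formed in Step 3 when $X_t=x$. Then $\sum_xw_xB_x=I$. It follows that $w_x\|B_x\|\le1$ and $\sum_xw_x\operatorname{tr}B_x=d$. Since $b_t\le\tau_t$, we obtain
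$$\mathbb E[b_t\mid\mathcal F_{t-1}]\le s,\qquad\mathbb E[\tau_t\mid\mathcal F_{t-1}]=d,\qquad\tau_t\le d/w_{\min}.$$
This proves the bound on the mean of $h_t$.

By Theorem 3.1, $Y_t$ lies on a face of dimension $n$ with $n+1\le124\tau_t/b_t$. Therefore
$$g_t\le b_t(n+1)m\le124md/w_{\min}=m\beta_0/2,$$
so $\gamma_t\le1/2$. For $j=\lfloor d/s\rfloor$, Lemma 2.1(i) and $j+1\ge d/s$ give
$$g_t\le b_tK_j\Big(1+\frac{n+1}{j+1}\Big)\le K_j\Big(b_t+\frac{124s\tau_t}d\Big)\le124Nh_t .$$

(ii) Averaging over $A_t$ replaces $Y_{t,k}A_{t,k}/Z_{t,k}$ by $Y_{t,k}$. Averaging over the rounding replaces this by $p_{t,k}(X_t)$. Both randomizations are independent of $\ell_t$ given $\mathcal F_{t-1}$ and $X_t$. Averaging over $\ell_t$ and $X_t$ then gives $\Sigma_t^{-1}\Sigma(p_t)\theta_t=\theta_t$.

(iii) For any scalars $\omega_k$, Cauchy–Schwarz gives
$$\Big\|\sum_kY_{t,k}\omega_kv_k\Big\|^2\le\|B(Y_t)\|\sum_kY_{t,k}\omega_k^2 .$$
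Take $\omega_k=A_{t,k}\ell_{t,k}/Z_{t,k}$ for $k\in J_t$. Since $\|B(Y_t)\|\le3b_t$ and $Y_t\le2Z_t$,
$$\|\hat\theta_t\|_{\Sigma_t}^2\le6b_t\sum_{k\in J_t}\frac{A_{t,k}}{Z_{t,k}}. \tag{1}$$
The mean of the right side over $A_t$ is $6g_t$. Optimality of $\bar Y_t$ implies $\sum_{k\in J_t}a_k/\bar Y_{t,k}\le|J_t|$ for every action $a$. If $J_t\ne\emptyset$, then $Z_t\ge\gamma_t\bar Y_t$ bounds (1) by $6g_t/\gamma_t=6m\beta_t$. If $J_t=\emptyset$, then $\hat\theta_t=0$. ∎

**Proof of Lemma 2.4.** Put $\kappa=\|\hat\theta_t\|_{\Sigma_t}^2/\beta_t$, so that $\kappa\le6m$. Let $\lambda$ be the largest eigenvalue of $\Sigma_t^{-1}\Sigma(q)$.

For scalars $a>0$ and $b\ge0$, Taylor's theorem gives $b\ln(b/a)-b+a\ge(a-b)^2/(2(a+b))$. Consequently, for every real $l$,
$$(a-b)l-\beta_t\big(b\ln(b/a)-b+a\big)\le\frac{(a+b)l^2}{2\beta_t}.$$
Apply this with $a=p_{t,k}(x)$, $b=q_k(x)$ and $l=\langle\phi(x,k),\hat\theta_t\rangle$, and sum with weights $w_x$. The linear term minus the entropic part of $D_t$ is at most
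$$\frac{\|\hat\theta_t\|_{\Sigma_t}^2+\|\hat\theta_t\|_{\Sigma(q)}^2}{2\beta_t}\le\frac{\kappa(1+\lambda)}2 .$$
The log-determinant part of $D_t$ is $6m\sum_i(\lambda_i-1-\ln\lambda_i)$, where $\lambda_i$ are the eigenvalues of $\Sigma_t^{-1}\Sigma(q)$. Every summand is nonnegative, so this part is at least
$$\kappa(\lambda-1-\ln\lambda)\ge\kappa(\lambda/2-\ln2).$$
The difference is at most $\kappa(1/2+\ln2)\le2\kappa$. ∎

**Proof of Lemma 2.5.** Write $H_t=H(p_t)$, and let $G_t$ be the objective in Step 2. The estimates are bounded random variables, by induction on $t$. Indeed, if the earlier estimates are bounded, then $G_t(p_t)\le G_t(p_1)$ bounds $\det\Sigma_t$ away from zero, and $Y_{t,k}/Z_{t,k}\le2$.

Optimality gives $G_t(q)\ge G_t(p_t)+D_t(q,p_t)$. By Lemma 2.4,
$$G_t(q)+\langle\mu(q),\hat\theta_t\rangle\ge G_t(p_t)+\langle\mu(p_t),\hat\theta_t\rangle-2\|\hat\theta_t\|_{\Sigma_t}^2/\beta_t .$$
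For $t<T$ take $q=p_{t+1}$, for which the left side equals $G_{t+1}(p_{t+1})+(\beta_{t+1}-\beta_t)H_{t+1}$. For $t=T$ take $q=u':=(1-1/T)u+p_1/T$, where $u$ is any comparator. Since $\Sigma(u')\succeq\Sigma(p_1)/T$, we have $\psi_T(u')-\psi_1(p_1)\le\beta_1H_1+6md\ln T$. Summing over $t$ yields
$$\sum_t\langle\mu(p_t)-\mu(u'),\hat\theta_t\rangle\le\beta_0\bar H+6md\ln T+\sum_t(\beta_t-\beta_{t-1})H_t+2\sum_t\frac{\|\hat\theta_t\|_{\Sigma_t}^2}{\beta_t}.$$

The first two terms on the right are $\mathcal O(\rho)$. Since $M_t\ge\sum_{i\le t}V_iH_i$, the third is $\sum_tV_tH_t/\sqrt{M_t}\le2\sqrt{M_T}$. By Lemma 2.3, the fourth has mean at most $12\,\mathbb E\sum_tg_t/\beta_t$, and $\hat\theta_t$ may be replaced by $\theta_t$ in the mean of the left side.

Replacing $u'$ by $u$ costs at most $2m$. Playing with mean $Z_t$ instead of $Y_t$ costs at most $2m\gamma_t=2g_t/\beta_t$ in round $t$. Both quantities in the lemma are therefore at most
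$$\mathbb E\Big[2\sqrt{M_T}+14\sum_tg_t/\beta_t\Big]+\mathcal O(\rho).$$

Lemma 2.3(i) shows that $m\le V_t\le248N\le496md$. Whenever $g_t>V_th_t$, the estimate $V_t$ at least doubles. This happens at most $\log_2(496d)$ times, and $g_t/\beta_t\le m/2$ always. As $V_t$ and $\beta_t$ are $\mathcal F_{t-1}$-measurable,
$$\mathbb E\sum_t\frac{g_t}{\beta_t}\le2\,\mathbb E\sum_t\frac{V_t}{\beta_t}+\frac m2\log_2(496d).$$
The last term is $\mathcal O(\rho)$. ∎

**Proof of Theorem 2.2.** Let $W_t=\sum_{i\le t}V_i$. The sequence $M_t$ is nondecreasing, so $\beta_t\ge W_t/\sqrt{M_t}$. Also $M_t\le\bar HW_t$. Hence
$$\sum_t\frac{V_t}{\beta_t}\le\sum_t\frac{V_t\sqrt{M_t}}{W_t}\le\min\Big\{2\sqrt{\bar HW_T},\ \Big(1+\ln\frac{W_T}{W_1}\Big)\sqrt{M_T}\Big\}. \tag{2}$$
Since $W_T\le248NT$, the first bound and Lemma 2.5 prove (i).

For (ii), put $Q=\mathbb E\sum_{t,x}w_x\|p_t(x)-u^\star(x)\|_1$. If $y\in[0,1]$, $a\in\{0,1\}$ and $\delta=|y-a|$, then $-y\ln y\le\delta\ln(e/\delta)$. Jensen's inequality gives
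$$\mathbb E\sum_tH_t\le Q\ln(eKT/Q)\le1+Q\ln(KT).$$
Moreover, $M_T\le248N(\bar H+\sum_tH_t)$, $W_T/W_1\le496dT$ and $\bar H\le N\ln(eK)$. By the second bound in (2), the bound of Lemma 2.5 is at most $\alpha\sqrt Q+\rho'$, where $\alpha^2=\mathcal O(\Lambda)$ and $\rho'=\mathcal O(\Lambda+\rho)$.

Writing each $p_t(x)$ as a mixture of actions and using the definitions of $\Delta$ and $C$ gives
$$\mathbb E\sum_t\langle\mu(p_t)-\mu(u^\star),\theta_t\rangle\ge\Delta Q-2C .$$
Thus $\Delta Q\le\alpha\sqrt Q+\rho'+2C$, which implies $\sqrt Q\le\alpha/\Delta+\sqrt{(\rho'+2C)/\Delta}$. Substitute this into $\mathcal R_T\le\alpha\sqrt Q+\rho'$. The inequalities $\alpha\sqrt{\rho'/\Delta}\le\alpha^2/\Delta+\rho'$ and $\Delta\le1$ complete the proof. ∎

### A.2 Proofs and Auxiliary Results for Section 3

**Proof of Lemma 3.0.** Put $\mathcal Q\zeta=\sum_k\zeta_kq_k$ and $\tau=\sum_k\|q_k\|$. If $\mathcal Q$ has a nontrivial kernel in $\mathcal L$, we are done. Otherwise equip $\mathcal L$ with the inner product $\langle\mathcal Q\zeta,\mathcal Q\zeta'\rangle$, and let $f_k\in\mathcal L$ represent the functional $\zeta\mapsto\zeta_k$. Norms of vectors in $\mathcal L$ refer to this inner product.

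Let $\mathcal L'\subseteq\mathcal L$ have orthonormal basis $(e^i)$ and orthogonal projection $\Pi$. Since $\Pi f_k=\sum_ie_k^ie^i$,
$$\dim\mathcal L'=\sum_i\|\mathcal Qe^i\|^2=\sum_k\langle q_k,\mathcal Q\Pi f_k\rangle\le\tau\max_k\|\Pi f_k\|. \tag{3}$$
Choose $k$ maximizing $\|f_k\|$. Then let $\Pi$ project onto $f_k^\perp$, and choose $l$ maximizing $\|\Pi f_l\|$. By (3), both norms are at least $(\dim\mathcal L-1)/\tau$. Set
$$\zeta=\frac{f_k}{\|f_k\|^2}-\frac{2\Pi f_l}{\|\Pi f_l\|^2}.$$
Then $\zeta_k=1$ and $\zeta_l=\langle f_l,f_k\rangle/\|f_k\|^2-2\le-1$. The two terms of $\zeta$ are orthogonal, so $\|\mathcal Q\zeta\|^2\le5\tau^2/(\dim\mathcal L-1)^2$. ∎

**Proof of Theorem 3.1.** The current point lies in the relative interior of $F$, and both endpoints in Step 4 lie on its relative boundary. The dimension therefore drops in every iteration, so there are at most $K$ iterations. Each preserves the mean, which gives $\mathbb EY=p$.

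The values of $n$ are distinct integers exceeding $123r$, and $r\ge1$. Since $\sum_{n\ge n_0}(n-2)^{-2}\le1/(n_0-3)$, the total increase of $U$ is at most $120r/(123r-3)\le1$. Thus $U\le3$ throughout.

It remains to prove the invariant
$$B(y)\prec UI,\qquad\Phi(y,U):=\operatorname{tr}\big[B(y)(UI-B(y))^{-1}\big]\le r. \tag{4}$$
It holds initially, because $\lambda/(2-\lambda)\le\lambda$ on $[0,1]$.

*Moving the barrier.* Let $\delta=120r/(n-2)^2$, and let $U$ denote the value after Step 1. If $\lambda_i$ are the eigenvalues of $B(y)$, then
$$\Phi(y,U-\delta)-\Phi(y,U)=\sum_i\frac{\delta\lambda_i}{(U-\delta-\lambda_i)(U-\lambda_i)}\ge\delta\sigma .$$
Hence $\Phi(y,U)\le r-\delta\sigma$.

*Moving the point.* If $\sum_k\zeta_kq_k=0$, then $B(z)=0$ and (4) is preserved. This includes the case $\sigma=0$, in which $v_k=0$ on $\operatorname{supp}y$. Otherwise, Cauchy–Schwarz and $\operatorname{tr}(RB(y))\le r$ give
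$$\sum_k\|q_k\|\le\operatorname{tr}(RB(y))+\sqrt{r/\sigma}\sum_ky_k\|Rv_k\|\|R^{1/2}v_k\|\le2r .$$
The new point is $y'=y+\eta z$ for some real $\eta$. Its coordinates $y_k(1+\eta\zeta_k)$ are nonnegative, while $\max\zeta\ge1$ and $\min\zeta\le-1$. Therefore $|\eta|\le1$.

Put $X=\eta R^{1/2}B(z)R^{1/2}$. As $\dim\mathcal L\ge n-1$, Lemma 3.0 gives
$$\|X\|_F^2+\frac r\sigma\operatorname{tr}(RX^2)\le\frac{20r^2}{(n-2)^2}. \tag{5}$$
In particular $\|X\|\le1/2$, so $UI-B(y')=R^{-1/2}(I-X)R^{-1/2}\succ0$. Furthermore,
$$(UI-B(y'))^{-1}\preceq R^{1/2}(I+X+2X^2)R^{1/2}.$$
Step 3 ensures $\operatorname{tr}(RX)=0$. Using $\Phi(y,U)=U\operatorname{tr}(UI-B(y))^{-1}-d$, the bound $U\le3$ and (5), we obtain
$$\Phi(y',U)-\Phi(y,U)\le2U\operatorname{tr}(RX^2)\le\frac{120r\sigma}{(n-2)^2}=\delta\sigma .$$
This restores (4). At termination, $\|B(Y)\|\le3$ and the face has dimension at most $123r$. ∎

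### A.3 Proofs and Auxiliary Results for Section 4

**Lemma A.1 (Block instances).** Suppose there are $g$ groups of $h\ge8$ blocks, where the blocks are disjoint sets of $b$ arms each. Assume that:

- for every choice of one block per group, some action contains all chosen blocks;
- every action contains at most $gb$ arms from the blocks and meets at most $g'$ blocks.

Then, for $T\ge s'h$, every learner has regret at least $0.02\,gb\sqrt{s'ghT/g'}$ on some instance with constant $\theta_t$, $s'$ equiprobable contexts and $s'gh$ features.

*Proof.* Put $\varepsilon=0.1\sqrt{s'gh/(g'T)}$. Since $g'\ge g$, we have $\varepsilon\le0.1$. Declare each context–block pair $(x,c)$ good independently with probability $1/h$. In context $x$, all arms of block $c$ receive a common loss in $\{-1,1\}$. Its mean is $-\varepsilon$ if the pair is good and zero otherwise. These losses are independent across blocks and rounds, and the remaining arms have loss zero. One indicator feature per pair represents this model.

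A group contains a good block with probability at least $1-1/e$. The best policy therefore has expected gain, meaning negative loss, at least $(1-1/e)\varepsilon gbT$.

Condition on the context sequence, and let $T_x$ count the occurrences of $x$. Over these rounds, let $L_{x,c}\le bT_x$ count the arms played from block $c$, and let $n_{x,c}$ count the rounds in which that block is met. One observation of the block contributes divergence $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$ between the bad and good cases. Conditioning on a pair being bad at most doubles a nonnegative expectation. The chain rule and Pinsker's inequality thus give
$$\mathbb E[L_{x,c}\mid(x,c)\text{ good}]\le2\,\mathbb EL_{x,c}+bT_x\varepsilon\sqrt{\mathbb En_{x,c}} .$$
Now $\sum_cL_{x,c}\le gbT_x$ and $\sum_cn_{x,c}\le g'T_x$. By Cauchy–Schwarz, the learner's expected gain is at most
$$\varepsilon gb\sum_x\Big(\frac{2T_x}h+\varepsilon T_x^{3/2}\sqrt{\frac{g'}{gh}}\Big).$$
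Average over the contexts, using $\mathbb ET_x^{3/2}\le(\mathbb ET_x^2)^{3/4}\le1.7(T/s')^{3/2}$. The gain is at most $0.42\,\varepsilon gbT$. The average regret over instances is therefore at least $0.2\,\varepsilon gbT$. ∎

**Proof of Theorem 4.1.** (i) Use eight disjoint actions as blocks, with $g=1$, $h=g'=8$, $b=m$ and $s'=\min\{S,\lfloor d/8\rfloor\}$. Lemma A.1 gives $\Omega(m\sqrt{sT})$, which suffices if $d<8m$.

If $d\ge8m$, also use $g=g'=m$, $b=s'=1$ and $h=\lfloor d/m\rfloor$. Each group receives $h$ items of its own, and for rankings the groups correspond to positions. This gives $\Omega(\sqrt{mdT})$. The larger of the two bounds proves the claim.

(ii) Let $q=\min\{d,\lfloor\log_2(K/m)\rfloor\}$. There are $2^q$ actions with disjoint arm sets; for rankings, take cyclic shifts. Label them by $\{-1,1\}^q$. Give each of their arms its action's label as its feature vector, and give all other arms the zero vector.

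Use $q$ phases of $\lfloor T/q\rfloor$ rounds, with zero losses afterwards. In phase $i$, let $\theta_t=\pm e_i$ with independent uniform signs and no noise. Every learner has expected loss zero. By Khintchine's inequality, the best labelled action has expected loss at most $-mq\sqrt{\lfloor T/q\rfloor/2}\le-m\sqrt{qT}/2$. Some fixed sign sequence forces this regret. ∎

**Lemma A.2 (Sections of the cube).** There is a universal $c_0\in(0,1]$ such that the following holds. If $\mathcal L\subseteq\mathbb R^f$ has dimension $i\ge f/4$ and $\xi$ is a uniform sign vector, then
$$\mathbb E\max_{z\in\mathcal L\cap[-1,1]^f}\langle\xi,z\rangle\ge c_0f .$$

*Proof.* Every $i$-dimensional central section of $[-1,1]^f$ has volume at least $2^i$ (Vaaler, 1979). By Urysohn's inequality, its Gaussian width is at least that of a ball of equal volume. Hence $\mathbb E\max_z\langle G,z\rangle=\Omega(i)$ for a standard Gaussian vector $G$.

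Clipping the coordinates of $G$ to $[-L,L]$ changes this expectation by at most $f\,\mathbb E(|G_1|-L)_+$. The clipped vector can be coupled with $\xi$ so that it is the conditional mean of $L\xi$. By Jensen's inequality, its expected maximum is at most $L\,\mathbb E\max_z\langle\xi,z\rangle$. Take $L$ to be a sufficiently large constant. ∎

**Proof of Theorem 4.2.** It suffices to prove each of the two terms separately. For the diameter, take two actions $a,a'$ at maximal distance, the single feature $\phi_k=a_k-a_k'$, and independent signs $\theta_t$. As in Theorem 4.1(ii), this forces regret at least $\operatorname{diam}\mathcal A\cdot\sqrt{T/8}$.

*A face with few facets.* Let $J$ be the set of arms outside one fixed action, and let $j=\lfloor(d-1)/4\rfloor$. Among faces of dimension at most $j$, choose $F$ maximizing
$$M=|J\cap\operatorname{supp}F|/\sqrt{\dim F+1},$$
and put $i=\dim F$. The proof of Lemma 2.1(i) gives
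$$M\ge\frac{K_j(J)}{\sqrt{j+1}}\ge\frac{\sqrt{j+1}}{d+1}K_d(J)\ge\frac{K_d-m}{4\sqrt d}.$$
It remains to force regret $\Omega(M\sqrt T)$. If $i=0$, then $M\le\operatorname{diam}\mathcal A$, so assume $i\ge1$.

Index the facets of $F$ by $c\in[f]$. By maximality, facet $c$ misses a block $B_c\subseteq J\cap\operatorname{supp}F$ with
$$|B_c|\ge M(\sqrt{i+1}-\sqrt i)\ge b:=\frac M{2\sqrt{i+1}}.$$
These blocks are disjoint, so $i+1\le f\le2(i+1)\le4i$.

On the affine hull of $F$, the coordinates in $B_c$ vanish on the same hyperplane. Each has maximum one on $F$, so they coincide. Call their common value $y_c$. Then $F=\{y\in\operatorname{aff}F:y_c\ge0\text{ for all }c\}$.

Let $\pi\in F$ maximize $\sum_c\ln y_c$. Optimality gives
$$\sum_ca_c/\pi_c\le f\quad\text{for all actions }a\in F, \tag{6}$$
and hence $\pi_c\ge1/f$. Since $F$ is bounded, the map $y\mapsto(y_c/\pi_c-1)_c$ is injective on $\operatorname{aff}F$. Its image is an $i$-dimensional linear subspace, and the points of this subspace in $[-1,1]^f$ come from $F$. By Lemma A.2, there are points $y(\xi)\in F$ with
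$$y_c(\xi)=\pi_c(1+z_c(\xi)),\qquad|z_c(\xi)|\le1,\qquad\mathbb E\langle\xi,z(\xi)\rangle\ge c_0f .$$

*The adversary.* Choose $\chi\in[-\frac12,\frac12]^K$ whose minimizers over $P$ are exactly $F$. Let $\delta>0$ be a lower bound on the excess $\chi$-cost of actions outside $F$. For $T\ge f$, put
$$L=\frac8{c_0},\quad\eta=\frac{c_0}{8L^{3/2}},\quad n_c=\lceil LT\pi_c\rceil,\quad\varepsilon_c=\frac{\eta b}{|B_c|\pi_c\sqrt{fT}},\quad\kappa=\frac{\eta b}2\sqrt{\frac Tf}.$$
Then $n_c\le2LT\pi_c$, $\varepsilon_c\le\eta/\sqrt{\pi_cT}\le1/2$ and $\frac12|B_c|\varepsilon_c\pi_cT=\kappa$.

Draw $\xi$ uniformly. Call block $c$ *live* if fewer than $n_c$ earlier actions have met it. The loss is
$$\ell_t=\chi+\tfrac12\sum_c\omega_{t,c}\mathbf 1_{B_c}.$$
Given the past, the $\omega_{t,c}$ are independent signs, with mean $-\xi_c\varepsilon_c$ while $c$ is live and mean zero afterwards. This uses $f+1\le d$ features. Below, gains refer to the negative of the second term of $\ell_t$.

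*The learner's gain.* Its expectation is $\sum_c\mathbb E[\xi_cU_c]$, where
$$U_c=\frac{\varepsilon_c}2\sum_t\mathbf 1\{c\text{ is live in round }t\}\sum_{k\in B_c}A_{t,k}\in[0,2L\kappa]$$
depends only on the actions. Flipping $\xi_c$ affects the law of at most $n_c$ observations, each with divergence at most $3\varepsilon_c^2$. By Pinsker's inequality, the law of the actions changes by at most $\eta\sqrt{3L}$ in total variation. The expected gain is therefore at most $2L^{3/2}\eta\kappa f=c_0\kappa f/4$.

*The comparator's gain.* Let $O$ count the rounds with $A_t\notin F$, and let $D$ count the blocks that cease to be live. The sum of $1/\pi_c$ over the blocks met in one round is at most $f$ if $A_t\in F$, by (6), and at most $f^2$ otherwise. Hence
$$D\le\frac fL+\frac{f^2O}{LT}.$$
A block that stays live contributes $\kappa\xi_c(1+z_c(\xi))$ to the sum of the conditional mean gains of $y(\xi)$. Any other block deviates from this by at most $2\kappa$. The expected gain of $y(\xi)$ is thus at least $\kappa(c_0f-2\,\mathbb ED)$.

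For each fixed $\xi$, some action does at least as well in expectation as $y(\xi)$. Including the cost of $\chi$, the regret averaged over $\xi$ is at least
$$\frac{c_0\kappa f}2+\Big(\delta-\frac{2\kappa f^2}{LT}\Big)\mathbb EO .$$
The bracket is nonnegative for large $T$, since $\kappa=\mathcal O(\sqrt T)$. Finally, $\kappa f=\eta b\sqrt{fT}/2\ge\eta M\sqrt T/4$. Some fixed $\xi$ therefore forces regret $\Omega(M\sqrt T)$. ∎
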